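\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Reg}{\mathrm{Reg}_T(x^*)}

\title{A Simpler Analysis of Optimistic Mirror Descent\\ for Sparsity and Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Online Convex Optimization, optimistic mirror descent turns good predictions of the gradients into small regret. Kamalaruban bounded its regret for an arbitrary adaptive sequence of regularizers, and went on to treat sparse and curved losses. We give a simpler proof of this bound, in full generality and with the same constants. The proof rests on one observation: the prediction error is a sub-gradient of the ordinary mirror descent objective at the point played. First we turn this observation into a single inequality, which yields both the regret bound and the stability of the iterates. Then we deduce the bounds for curved losses, without surrogate losses or an inductive balancing lemma, and with a smaller constant. Finally we cover composite losses.
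\end{abstract}

\section{Introduction}
\label{sec:intro}

Online Convex Optimization (OCO) is a standard model for learning from a stream of data. In round $t=1,\dots,T$ a learner plays a point $\hat{x}_t$ of a convex set $\Omega\subseteq\mathbb{R}^n$, and is then shown a convex loss $f_t:\Omega\to\mathbb{R}$. Its regret against $x^*\in\Omega$ is
\[
	\Reg := \sum_{t=1}^{T}\bigl(f_t(\hat{x}_t)-f_t(x^*)\bigr).
\]

With a bounded domain and bounded gradients, gradient descent has regret $O(\sqrt{T})$ \cite{zinkevich}. One can do better when the gradients are sparse \cite{duchi}, when they are predictable \cite{chiang,rakhlin}, or when the losses are curved \cite{bartlett}. Kamalaruban \cite{kamalaruban} combined these gains by running optimistic mirror descent with adaptive regularizers. The main theorem of that work is the general regret bound in its Section~3, which is Theorem~\ref{thm:main} below.

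The proof in \cite{kamalaruban} follows \cite{chiang,rakhlin}, and its pattern goes back to mirror prox \cite{nemirovski}. It splits the linear regret into three inner products, applies a three-point inequality for Bregman divergences to each of the two updates, and cancels terms between them. The most compact version we know is that of Cohen, Sidford and Tian \cite[Proposition~1 and Appendix~G]{cohen}, which also adds two three-point inequalities. For curved losses \cite{kamalaruban} needs three more tools: a separately proved stability lemma \cite{chiang}, surrogate losses \cite{do}, and the balancing lemma of \cite{bartlett}.

Joulani, Gy\"orgy and Szepesv\'ari \cite{joulani} give a concise analysis of an optimistic mirror descent with one projection per round (see also \cite{orabona}). That algorithm has different iterates from the one studied here. Zhang, Anagnostides and Sandholm \cite[Section~4.2]{zhang} sketch a reduction to the non-optimistic bound in the unconstrained Euclidean case.

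We work with one objective per round, namely that of ordinary mirror descent, and view the played point as an approximate minimizer of it. The definition of the optimistic update says exactly that the prediction error is a sub-gradient of this objective at that point. A strongly convex function with a small sub-gradient at a point is nearly minimal there, and this gives the theorem.

The last fact is classical \cite{polyak}. Its closest use in online learning is McMahan's perturbation lemma \cite[Lemma~7]{mcmahan}, which bounds both a value gap and a distance between minimizers in the analysis of Follow The Regularized Leader; see \cite{mohri} for the optimistic version of that algorithm. Measuring the error of a proximal step by a sub-gradient goes back to Rockafellar \cite{rockafellar}, and Mokhtari, Ozdaglar and Pattathil \cite{mokhtari} treat optimistic methods for saddle points as approximate proximal point methods. Our contribution is the way these ideas shorten the analysis of the two-stage update.

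This paper provides:
\begin{itemize}
	\item A proof of the main theorem of \cite{kamalaruban} by one chain of three inequalities, with no splitting of the regret and no cancellation between updates. The stability lemma is a special case of the same chain (Section~\ref{sec:main}).
	\item Direct proofs of the two curvature theorems of \cite{kamalaruban}, with the competitive factor reduced from $2$ to $3/2$ (Section~\ref{sec:curved}). Like the original proofs, these need an inner product norm. Appendix~\ref{app:norm} shows that both statements are false for general norms.
	\item The same results for composite losses (Section~\ref{sec:composite}).
\end{itemize}
No result of the cited papers is assumed in our proofs.

\section{Notation and Background}
\label{sec:background}

We keep the definitions of \cite{kamalaruban}. We write $a_{i:j}=\sum_{s=i}^{j}a_s$, and $\norm{\cdot}_*$ for the dual of a norm $\norm{\cdot}$. Since $\ip{v}{z}\geq-\norm{v}_*\norm{z}$,
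\begin{equation}
	\label{eq:young}
	\ip{v}{z}+\tfrac12\norm{z}^2 ~\geq~ -\tfrac12\norm{v}_*^2 .
\end{equation}

Let $h:\Omega\to\mathbb{R}$ be convex. Sub-gradients are taken relative to $\Omega$, so $v\in\partial h(y)$ means that $h(x)\geq h(y)+\ip{v}{x-y}$ for all $x\in\Omega$. In other words,
\begin{equation}
	\label{eq:subgradient}
	v\in\partial h(y) \quad\Longleftrightarrow\quad y \text{ minimizes } h-\ip{v}{\cdot} \text{ over } \Omega .
\end{equation}
We call $h$ $\alpha$-strongly convex w.r.t.\ $\norm{\cdot}$ if
\begin{equation}
	\label{eq:strong}
	h(x) ~\geq~ h(y)+\ip{v}{x-y}+\tfrac{\alpha}{2}\norm{x-y}^2
	\qquad\text{for all } x,y\in\Omega,\ v\in\partial h(y).
\end{equation}
A differentiable $h$ has the Bregman divergence $\B_h(x,y):=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$, which is linear in $h$. Adding an affine function to $h$ affects neither $\B_h$ nor property \eqref{eq:strong}.

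For differentiable $h$, property \eqref{eq:strong} is equivalent to the familiar $\B_h(x,y)\geq\frac{\alpha}{2}\norm{x-y}^2$. Indeed $\nabla h(y)\in\partial h(y)$, and first-order optimality in \eqref{eq:subgradient} gives $\ip{v}{x-y}\leq\ip{\nabla h(y)}{x-y}$ for every $v\in\partial h(y)$.

\section{Adaptive and Optimistic Mirror Descent}
\label{sec:main}

Algorithm~\ref{alg:main} uses differentiable regularizers $r_0,r_1,\dots$ and predictions $\tilde{g}_t$ of the sub-gradients $g_t$. We abbreviate
\[
	\B_t:=\B_{r_{0:t}}, \qquad e_t:=g_t-\tilde{g}_t, \qquad F_t(x):=\ip{g_t}{x}+\B_t(x,x_t).
\]
The minima in the updates are assumed to be attained, as they are when $\Omega$ is closed. The initialization $x_1=\hat{x}_1=0$ of \cite{kamalaruban} is the case $x_1=0$, $\tilde{g}_1=0$.

\begin{algorithm}[ht]
	\caption{Adaptive and Optimistic Mirror Descent \cite{kamalaruban}}
	\label{alg:main}
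	\begin{algorithmic}
		\STATE {\bfseries Input:} $x_1\in\Omega$ and $r_0$.
		\FOR{$t=1$ {\bfseries to} $T$}
		\STATE Using the past, choose $\tilde{g}_t$, and choose $r_t$ so that $r_{0:t}$ is $1$-strongly convex w.r.t.\ some norm $\norm{\cdot}_{(t)}$.
		\STATE Play $\hat{x}_t=\argmin_{x\in\Omega}\ \ip{\tilde{g}_t}{x}+\B_t(x,x_t)$.
		\STATE Receive $f_t$ and take $g_t\in\partial f_t(\hat{x}_t)$.
		\STATE Set $x_{t+1}=\argmin_{x\in\Omega}\ \ip{g_t}{x}+\B_t(x,x_t)$.
		\ENDFOR
	\end{algorithmic}
\end{algorithm}

The following lemma is all that we need to know about the updates.

\begin{lemma}
	\label{lem:key}
	For every round $t$ and every $u\in\Omega$,
	\[
		\B_t(u,x_{t+1}) ~\leq~ F_t(u)-F_t(\hat{x}_t)+\tfrac12\norm{e_t}_{(t),*}^2 .
	\]
\end{lemma}
\begin{proof}
	As $F_t-r_{0:t}$ is affine, $F_t$ is $1$-strongly convex and has Bregman divergence $\B_t$. The point $\hat{x}_t$ minimizes $F_t-\ip{e_t}{\cdot}$, that is, $e_t\in\partial F_t(\hat{x}_t)$. Hence
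	\begin{align*}
		F_t(u)-\B_t(u,x_{t+1})
		~&=~ F_t(x_{t+1})+\ip{\nabla F_t(x_{t+1})}{u-x_{t+1}} \\
		~&\geq~ F_t(x_{t+1}) \\
		~&\geq~ F_t(\hat{x}_t)+\ip{e_t}{x_{t+1}-\hat{x}_t}+\tfrac12\norm{x_{t+1}-\hat{x}_t}_{(t)}^2 \\
		~&\geq~ F_t(\hat{x}_t)-\tfrac12\norm{e_t}_{(t),*}^2 ,
	\end{align*}
	where the first inequality holds because $x_{t+1}$ minimizes $F_t$ over the convex set $\Omega$, the second is \eqref{eq:strong}, and the third is \eqref{eq:young}.
\end{proof}

Summing over the rounds gives the main theorem of \cite{kamalaruban}.

\begin{theorem}
	\label{thm:main}
	For any convex losses and any $x^*\in\Omega$, Algorithm~\ref{alg:main} satisfies
	\[
		\Reg ~\leq~ \frac12\sum_{t=1}^{T}\norm{g_t-\tilde{g}_t}_{(t),*}^2
		+\sum_{t=1}^{T}\B_{r_t}(x^*,x_t)+\B_{r_0}(x^*,x_1)-\B_{r_{0:T}}(x^*,x_{T+1}).
	\]
\end{theorem}
\begin{proof}
	Take $u=x^*$ in Lemma~\ref{lem:key}. Since $F_t(\hat{x}_t)\geq\ip{g_t}{\hat{x}_t}$, we get
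	\begin{equation}
		\label{eq:step}
		\ip{g_t}{\hat{x}_t-x^*} ~\leq~ \tfrac12\norm{e_t}_{(t),*}^2+\B_t(x^*,x_t)-\B_t(x^*,x_{t+1}).
	\end{equation}
	The left side is at least $f_t(\hat{x}_t)-f_t(x^*)$. On writing $\B_t(x^*,x_t)=\B_{r_t}(x^*,x_t)+\B_{t-1}(x^*,x_t)$, the sum over $t$ telescopes to the stated bound.
\end{proof}

The choice $u=\hat{x}_t$ in Lemma~\ref{lem:key} gives
\begin{equation}
	\label{eq:stable}
	\B_t(\hat{x}_t,x_{t+1}) ~\leq~ \tfrac12\norm{e_t}_{(t),*}^2 ,
\end{equation}
and therefore $\norm{\hat{x}_t-x_{t+1}}_{(t)}\leq\norm{e_t}_{(t),*}$. This is the stability lemma of \cite{chiang}, which \cite{kamalaruban} proves by a separate argument through Bregman projections.

For completeness we deduce the bound of \cite{kamalaruban} for sparse and predictable sequences. The calculation is the usual one from \cite{duchi}.

\begin{corollary}
	\label{cor:sparse}
	Let $\Omega\subseteq\prod_{i=1}^n[-R_i,R_i]$ and $|e_{t,i}|\leq\gamma$ for all $t,i$, where $R_i,\gamma>0$. Put $s_{t,i}=(\gamma^2+\sum_{k<t}e_{k,i}^2)^{1/2}$. If $r_0=0$ and $r_{0:t}(z)=\sum_i s_{t,i}z_i^2/(2\sqrt2R_i)$ for $t\geq1$, then
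	\[
		\Reg ~\leq~ 2\sqrt2\sum_{i=1}^{n}R_i\,s_{T,i}.
	\]
\end{corollary}
\begin{proof}
	Use Theorem~\ref{thm:main} with $\norm{z}_{(t)}^2=2r_{0:t}(z)$. The numbers $q_{t,i}=(\sum_{k\leq t}e_{k,i}^2)^{1/2}$ satisfy $q_{t,i}\leq s_{t,i}$, so $e_{t,i}^2/s_{t,i}\leq2(q_{t,i}-q_{t-1,i})$. The first term of the bound is thus $\sum_{i,t}R_ie_{t,i}^2/(\sqrt2s_{t,i})\leq\sqrt2\sum_iR_is_{T,i}$. The second term is also at most $\sqrt2\sum_iR_is_{T,i}$, because $s_{t,i}$ is non-decreasing in $t$ and $|x_i^*-x_{t,i}|\leq2R_i$. The remaining terms are non-positive.
\end{proof}

\section{Curved Losses}
\label{sec:curved}

In this section $\norm{\cdot}$ comes from an inner product, and $2R$ is the diameter of $\Omega$. Each $f_t$ is $H_t$-strongly convex w.r.t.\ $\norm{\cdot}$ with $0\leq H_t\leq\gamma$. After round $t$ the learner picks an extra weight $\lambda_t\in[0,\delta]$, where $\gamma+\delta>0$. The regularizers are those of \cite{kamalaruban}:
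\begin{equation}
	\label{eq:regularizers}
	r_0=0, \qquad r_{0:t}(x)=\frac{A_t}{4}\norm{x}^2, \qquad A_t:=\gamma+\delta+H_{1:t-1}+\lambda_{1:t-1} \quad (t\geq1).
\end{equation}
Thus $\B_t(x,y)=\frac{A_t}{4}\norm{x-y}^2$ and $A_t\geq H_{1:t}+\lambda_{1:t}$. With $\norm{\cdot}_{(t)}^2=\frac{A_t}{2}\norm{\cdot}^2$, the error term in \eqref{eq:step} and \eqref{eq:stable} is $E_t:=\norm{e_t}_*^2/A_t$. We read $0/0$ and $\infty\cdot0$ as $0$, and $c/0$ as $\infty$ for $c>0$.

For $\delta=0$ the next result is the theorem of \cite{kamalaruban} on strongly convex losses, and $\Omega$ may then be unbounded. For $\delta>0$ it is the corollary obtained there through surrogate losses, with $R^2$ in place of $2R^2$.

\begin{theorem}
	\label{thm:curved}
	For any $x^*\in\Omega$, Algorithm~\ref{alg:main} with the regularizers \eqref{eq:regularizers} satisfies
	\[
		\Reg ~\leq~ \frac{\gamma+\delta}{4}\norm{x^*-x_1}^2+R^2\lambda_{1:T}+3\sum_{t=1}^{T}\frac{\norm{e_t}_*^2}{H_{1:t}+\lambda_{1:t}} .
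	\]
\end{theorem}
\begin{proof}
	As in \cite{kamalaruban}, we use $\norm{x^*-x_{t+1}}^2\leq2\norm{x^*-\hat{x}_t}^2+2\norm{\hat{x}_t-x_{t+1}}^2$. Since $H_t\leq A_t$, inequality \eqref{eq:stable} gives $\frac{H_t}{2}\norm{\hat{x}_t-x_{t+1}}^2\leq2E_t$. Bounding the $\lambda_t$ part by the diameter, we obtain
	\[
		(\B_{t+1}-\B_t)(x^*,x_{t+1}) ~=~ \frac{H_t+\lambda_t}{4}\norm{x^*-x_{t+1}}^2
		~\leq~ \frac{H_t}{2}\norm{x^*-\hat{x}_t}^2+2E_t+R^2\lambda_t .
	\]
	Add this to \eqref{eq:step}. The strong convexity of $f_t$ absorbs the first term on the right, leaving
	\begin{equation}
		\label{eq:curvedstep}
		f_t(\hat{x}_t)-f_t(x^*) ~\leq~ \B_t(x^*,x_t)-\B_{t+1}(x^*,x_{t+1})+3E_t+R^2\lambda_t .
	\end{equation}
	Now sum over $t$ and use $A_t\geq H_{1:t}+\lambda_{1:t}$.
\end{proof}

A remark in \cite{kamalaruban} allows some $H_t$ to be negative, provided that every $H_{1:t}$ is positive. For convex losses this case is covered too. In a round with $H_t<0$ we have $(\B_{t+1}-\B_t)(x^*,x_{t+1})\leq R^2\lambda_t$, so \eqref{eq:curvedstep} follows from \eqref{eq:step} and convexity.

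Now let $0<R<\infty$. The curvature adaptive algorithm \cite[Algorithm~2]{kamalaruban} takes $\lambda_t$ to be the non-negative solution of
\begin{equation}
	\label{eq:balance}
	2R^2\lambda_t ~=~ \frac{3\norm{e_t}_*^2}{H_{1:t}+\lambda_{1:t}} .
\end{equation}
As there, $\delta$ must bound these weights; any $\delta\geq\sqrt{3/2}\,\max_t\norm{e_t}_*/R$ will do. The following bound appears in \cite{kamalaruban} with $2$ in place of $3/2$. Its proof there invokes \cite[Lemma~3.1]{bartlett}, which we replace by the common device of cutting a sum at a threshold.

\begin{theorem}
	\label{thm:adaptive}
	With the weights \eqref{eq:balance}, for any $x^*\in\Omega$,
	\[
		\Reg ~\leq~ \frac{\gamma+\delta}{4}\norm{x^*-x_1}^2
		+\frac32\inf_{\lambda_1^*,\dots,\lambda_T^*\geq0}\left\{2R^2\lambda_{1:T}^*+3\sum_{t=1}^{T}\frac{\norm{e_t}_*^2}{H_{1:t}+\lambda_{1:t}^*}\right\}.
	\]
\end{theorem}
\begin{proof}
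	By \eqref{eq:balance}, the last two terms in Theorem~\ref{thm:curved} add up to $\frac32\sum_t2R^2\lambda_t$. Fix $\lambda_1^*,\dots,\lambda_T^*\geq0$. The rounds with $\lambda_{1:t}\leq\lambda_{1:T}^*$ form an initial segment, so they contribute at most $2R^2\lambda_{1:T}^*$ to $\sum_t2R^2\lambda_t$. Every other round has $\lambda_{1:t}>\lambda_{1:t}^*$, so by \eqref{eq:balance} it contributes at most $3\norm{e_t}_*^2/(H_{1:t}+\lambda_{1:t}^*)$.
\end{proof}

\section{Composite Losses}
\label{sec:composite}

Suppose that the loss in round $t$ is $f_t+\Psi_t$, where $\Psi_t:\Omega\to\mathbb{R}$ is convex and known in advance. The composite algorithm adds $\Psi_t$ to both objectives in every round of Algorithm~\ref{alg:main}, including the first. Accordingly we now set $F_t(x):=\ip{g_t}{x}+\Psi_t(x)+\B_t(x,x_t)$. This function need not be differentiable, so we use the following standard fact (cf.\ \cite{chen}).

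\begin{proposition}
	\label{prop:growth}
	Let $r$ be convex and differentiable, let $F-r$ be convex on $\Omega$, and let $v\in\partial F(y)$. Then $F(x)\geq F(y)+\ip{v}{x-y}+\B_r(x,y)$ for all $x\in\Omega$.
\end{proposition}
\begin{proof}
	Put $c=F-r$ and $y_s=y+s(x-y)$ for $0<s\leq1$. Then
	\[
		s\ip{v}{x-y} ~\leq~ F(y_s)-F(y) ~\leq~ s\bigl(c(x)-c(y)\bigr)+r(y_s)-r(y).
	\]
	Divide by $s$ and let $s\to0$.
\end{proof}

We still have $0\in\partial F_t(x_{t+1})$ and $e_t\in\partial F_t(\hat{x}_t)$. Proposition~\ref{prop:growth} with $r=r_{0:t}$ therefore gives
\[
	F_t(u)-\B_t(u,x_{t+1}) ~\geq~ F_t(x_{t+1}) ~\geq~ F_t(\hat{x}_t)+\ip{e_t}{x_{t+1}-\hat{x}_t}+\tfrac12\norm{x_{t+1}-\hat{x}_t}_{(t)}^2 ,
\]
so Lemma~\ref{lem:key} holds by \eqref{eq:young}. Inequality \eqref{eq:stable} is unchanged, and the left side of \eqref{eq:step} gains the term $\Psi_t(\hat{x}_t)-\Psi_t(x^*)$. Hence all the regret bounds of Sections~\ref{sec:main} and~\ref{sec:curved} hold for the losses $f_t+\Psi_t$.

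\section{Discussion}

The analysis of adaptive optimistic mirror descent reduces to Lemma~\ref{lem:key}. At the comparator it bounds the regret, and at the played point it gives stability. Earlier proofs of Theorem~\ref{thm:main} were already short and rest on the same hypotheses. What disappears here is the bookkeeping between two three-point inequalities, since the optimistic update enters only through the relation $e_t\in\partial F_t(\hat{x}_t)$. The saving is larger for curved losses, where the projection formula, the separate stability proof, the surrogate losses and the balancing lemma are no longer needed.

The proof also shows that Theorem~\ref{thm:main} does not depend on how $\hat{x}_t$ is chosen. It holds for arbitrary played points in $\Omega$, with any element of $\partial F_t(\hat{x}_t)$ in place of $g_t-\tilde{g}_t$. In particular it applies when the optimistic update is solved inexactly.

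\begin{thebibliography}{99}

\bibitem{bartlett}
P.~L. Bartlett, E.~Hazan, and A.~Rakhlin.
Adaptive online gradient descent.
In \emph{NIPS}, pages 65--72, 2007.

\bibitem{chen}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM Journal on Optimization}, 3, 1993.

\bibitem{chiang}
C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu.
Online optimization with gradual variations.
In \emph{COLT}, 2012.

\bibitem{cohen}
M.~B. Cohen, A.~Sidford, and K.~Tian.
Relative Lipschitzness in extragradient methods and a direct recipe for acceleration.
arXiv:2011.06572.

\bibitem{do}
C.~B. Do, Q.~V. Le, and C.-S. Foo.
Proximal regularization for online and batch learning.
In \emph{ICML}, 2009.

\bibitem{duchi}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
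\emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{joulani}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds.
In \emph{ALT}, 2017. arXiv:1709.02726.

\bibitem{kamalaruban}
P.~Kamalaruban.
Improved optimistic mirror descent for sparsity and curvature.
arXiv:1609.02383, 2016.

\bibitem{mcmahan}
H.~B. McMahan.
A survey of algorithms and analysis for adaptive online learning.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1403.3465.

\bibitem{mohri}
M.~Mohri and S.~Yang.
Accelerating optimization via adaptive prediction.
arXiv:1509.05760.

\bibitem{mokhtari}
A.~Mokhtari, A.~Ozdaglar, and S.~Pattathil.
A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach.
arXiv:1901.08511.

\bibitem{nemirovski}
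A.~Nemirovski.
Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems.
\emph{SIAM Journal on Optimization}, 15, 2004.

\bibitem{orabona}
F.~Orabona.
Online learning: A modern introduction using convex optimization.
arXiv:1912.13213.

\bibitem{polyak}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3, 1963.

\bibitem{rakhlin}
A.~Rakhlin and K.~Sridharan.
Optimization, learning, and games with predictable sequences.
In \emph{NIPS}, 2013. arXiv:1311.1869.

\bibitem{rockafellar}
R.~T. Rockafellar.
Monotone operators and the proximal point algorithm.
\emph{SIAM Journal on Control and Optimization}, 14, 1976.

\bibitem{zhang}
B.~H. Zhang, I.~Anagnostides, and T.~Sandholm.
Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games.
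arXiv:2510.04407.

\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Curved Losses with General Norms}
\label{app:norm}

Theorem~\ref{thm:main} holds for all norms. The curvature theorems of \cite{kamalaruban} are also stated for a general norm, but their proofs use the identity $\B_{\norm{\cdot}^2}(x,y)=\norm{x-y}^2$, which requires an inner product. The following example shows that the statements themselves can fail without one.

Let $\Omega=[-1,1]^2$ and let $\norm{\cdot}$ be the $\ell_{3/2}$ norm, so that $N:=\norm{\cdot}^2$ is differentiable and strictly convex. Take $H_t=\gamma=1$, $\lambda_t=0$ and any fixed $\delta\geq0$ in \eqref{eq:regularizers}. Then $A_t=t+\delta$. Put
\[
	\varepsilon=\tfrac{1}{100}, \qquad a=(1,\varepsilon), \qquad b=(1,0), \qquad x^*=(1,-\varepsilon).
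\]
For $T\geq3$ prescribe the path $x_1=x_2=0$, $x_3=\dots=x_T=a$, $x_{T+1}=b$, and fix in advance
\[
	g_t=\tilde{g}_t=\frac{A_t}{4}\bigl(\nabla N(x_t)-\nabla N(x_{t+1})\bigr),
	\qquad
	f_t(x)=\ip{g_t}{x}+\norm{x-x_{t+1}}_2^2 .
\]
Each $f_t$ is $1$-strongly convex w.r.t.\ $\norm{\cdot}$, because $\norm{z}^2\leq\norm{z}_1^2\leq2\norm{z}_2^2$. Both objectives of round $t$ have zero gradient at $x_{t+1}$. So the algorithm follows the prescribed path, with $\hat{x}_t=x_{t+1}$ and $\nabla f_t(\hat{x}_t)=g_t$. Every $e_t$ is zero, so $\lambda_t=0$ agrees with \eqref{eq:balance}, and the claimed bounds reduce to $\frac{1+\delta}{4}\norm{x^*}^2$.

The regret of the first two rounds does not depend on $T$. Each of the rounds $3,\dots,T-1$ contributes $-4\varepsilon^2$. The second coordinate of $\nabla N(a)$ is $2\norm{a}^{1/2}\varepsilon^{1/2}\geq2\varepsilon^{1/2}$, and that of $\nabla N(b)$ is $0$. Round $T$ therefore contributes
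\[
	\ip{g_T}{b-x^*}-\varepsilon^2 ~\geq~ \tfrac{T}{2}\,\varepsilon^{3/2}-\varepsilon^2 .
\]
Altogether $\Reg\geq(\tfrac12\varepsilon^{3/2}-4\varepsilon^2)T-O(1)=10^{-4}\,T-O(1)$, which exceeds the claimed bounds for large $T$.

\end{document}
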